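# Tight Approximation Thresholds for Quantal Stackelberg Equilibrium in Polyhedral Games and Zero-Sum Logit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Quantal Stackelberg Equilibrium* (QSE) is a best commitment against a follower who errs at random. General methods for computing it need exponential time or stop in local optima, and it has been unclear how much a leader must lose by insisting on polynomial time. Assuming P ≠ NP, we determine this loss in two settings.

(1) Let the leader choose from a polytope given by linear inequalities, with all payoffs in a fixed polygon. For every fixed continuous generator of the quantal response, a linear relaxation of the Dinkelbach subproblem has the best additive guarantee of any polynomial algorithm, up to an arbitrarily small constant. For a logit follower with rationality $\lambda$ and payoffs in $[0,1]$, the threshold is $\tanh(\lambda/4)$. The hardness extends to matrix games with unnormalized entries.

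(2) Consider zero-sum matrix games with unnormalized entries, $m$ follower actions, and a logit follower whose $\lambda$ is drawn from a finite mixture of point masses and uniform distributions. The threshold is $D\ln m$, where $D$ measures how far the distribution function of $\lambda$ is from concave. For a known $\lambda$, the error bound of the Nash strategy cannot be improved by any constant factor. If $\lambda$ has a non-increasing density, then $D=0$ and QSE is computable to any precision in polynomial time.

## 1 Introduction

Against a perfectly rational opponent, an optimal commitment in a two-player normal-form game (NFG) can be found by linear programming [Conitzer and Sandholm, 2006]. Human opponents are better described by quantal response [McKelvey and Palfrey, 1995], which makes the leader's objective a non-concave fraction. Security games have enough structure to overcome this difficulty [Yang *et al.*, 2012].

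Černý *et al.* [2020] posed the problem for arbitrary NFGs and arbitrary generators of the quantal response. They removed the fraction by the method of Dinkelbach [1967] and approximated the resulting subproblem by a mixed-integer linear program (MILP). The MILP may take exponential time, and their error bound for general-sum games contains a term that does not vanish. This leaves a basic question: *for a given model of the follower, how good a commitment can be computed efficiently?*

Later work proved NP-hardness of QSE in extensive-form games [Černý *et al.*, 2021; Milec *et al.*, 2021]. Inapproximability is also known for adversarially suboptimal followers [Gan *et al.*, 2023] and for games with convex risk measures [Sinha, 2026]. We know of no earlier matching upper and lower bounds on the error attainable for QSE.

We first show that the attainable error equals a quantity we call the *spread gap*. It is the most the leader could gain if the payoffs of the follower's actions underwent a mean-preserving spread. A Dinkelbach algorithm without binary variables attains this error, and doing better is NP-hard for every generator. The result concerns games with a polytope of leader strategies and bounded payoffs. It also holds in explicit NFGs with arbitrary entries, when the benchmark is the best strategy whose expected payoffs obey the same bounds. As a consequence, every generator makes zero-sum NFGs with unnormalized entries NP-hard to approximate within some additive constant.

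Envelope relaxations of separable programs are classical (see, e.g., [Udell and Boyd, 2016]). Our contribution is their optimality. The statement that a relaxation's gap is also a hardness threshold is modelled on Raghavendra [2008], although we need only P ≠ NP. Our encoding of Label Cover by linear constraints follows hardness proofs for quadratic programming [Feige and Lovász, 1992; Bellare and Rogaway, 1995].

We then turn to zero-sum games with no bound on payoffs, and let the rationality of a logit follower be random, as in [Rogers *et al.*, 2009]. Here uncertainty can make the problem easier. The optimal algorithm replaces the distribution function of the rationality by its concave majorant, an operation resembling the ironing of Myerson [1981]. It uses the fact that logit payoffs integrate to a log-sum-exp function, which Assos *et al.* [2024] exploited against learning opponents in repeated games. We prove a matching lower bound for every distribution.

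## 2 Background

The leader picks a strategy $\delta\in\Delta_l$, and the follower picks one of $m$ actions $\pi\in\Pi_f$. The utilities $u_l(\delta,\pi)$ and $u_f(\delta,\pi)$ are affine in $\delta$, with rational coefficients. A game is *polyhedral* if $\Delta_l$ is a nonempty polytope given by rational linear inequalities. It is an *explicit NFG* if $\Delta_l$ is the simplex of mixed strategies, and *zero-sum* if $u_l=-u_f$. We write
$$z_\pi(\delta)=\big(u_l(\delta,\pi),\,u_f(\delta,\pi)\big)\in\mathbb R^2 .$$
Points of the plane are denoted by $(a,y)$, and their distances are taken in the maximum norm.

### Solution Concepts

A *generator* is a continuous, strictly increasing function $q:\mathbb R\to(0,\infty)$. We absorb the follower's attitude to risk into $q$. The *logit* generator is $q(y)=e^{\lambda y}$.

**Definition 1.** *A strategy describes a QSE if it maximizes the criterion function*
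$$U(\delta)=\frac{\sum_{\pi}u_l(\delta,\pi)\,q(u_f(\delta,\pi))}{\sum_{\pi}q(u_f(\delta,\pi))}.\tag{1}$$

The criterion depends only on the distribution of the points $z_\pi(\delta)$.

**Definition 2.** *A* profile *is a finitely supported probability distribution $\mu$ on $\mathbb R^2$. Its value is $U(\mu)=\mathbb E_\mu[a\,q(y)]/\mathbb E_\mu[q(y)]$. The profile $\mu_\delta$ of a strategy is the distribution of $z_\pi(\delta)$ for uniformly random $\pi$, so $U(\delta)=U(\mu_\delta)$.*

Dinkelbach's transformation is the observation that
$$U(\mu)-p\quad\text{has the same sign as}\quad \mathbb E_\mu[(a-p)q(y)].\tag{2}$$

Additive errors need a scale. We fix a convex polygon $K\subset\mathbb R^2$ with rational vertices, possibly a segment. A strategy is *admissible* if $z_\pi(\delta)\in K$ for all $\pi$. We let $\mathrm{OPT}_K$ be the largest value of an admissible strategy. A game is *$K$-bounded* if all strategies are admissible, in which case $\mathrm{OPT}_K$ is the value of QSE.

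## 3 Properties of the Spread Gap

This section defines the quantity that governs approximability and evaluates it in the main cases.

**Definition 3.** *A profile $\nu$ is a* spread *of $\mu$, written $\mu\preceq\nu$, if $\nu=\sum_z\mu(z)\nu_z$, where each $\nu_z$ is a profile with mean $z$. With $\mu\preceq\nu$ ranging over pairs supported on $K$, define*
$$\Gamma_K=\sup\,\big(U(\nu)-U(\mu)\big),\qquad \varphi_K(c)=\inf\{U(\mu):U(\nu)\ge c\}.$$
*We call $\Gamma_K$ the* spread gap.

We use $\varphi_K(c)$ only for $c\le\max_K a$. Clearly $\varphi_K(c)\ge c-\Gamma_K$.

**Example 1.** *Let $K=[0,1]^2$ and $q(y)=e^{\lambda y}$. If all actions have payoffs $(\theta,\theta)$, the leader gets $\theta$. One spread moves a fraction $\theta$ of the actions to $(1,1)$ and the rest to $(0,0)$. The leader then gets*
$$P_\lambda(\theta)=\frac{\theta e^\lambda}{1-\theta+\theta e^\lambda}.$$
*The concave function $P_\lambda(\theta)-\theta$ peaks at $\theta=1/(1+e^{\lambda/2})$, and*
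$$\max_{\theta\in[0,1]}\big(P_\lambda(\theta)-\theta\big)=\tanh(\lambda/4).\tag{3}$$

Two profiles are *$\eta$-close* if they can be coupled with expected distance at most $\eta$.

**Observation 1.** *For every compact convex $Z\subset\mathbb R^2$ and $\epsilon>0$ there is $\eta>0$ such that the values of $\eta$-close profiles on $Z$ differ by at most $\epsilon$. If $q$ is locally Lipschitz, $\eta$ can be taken proportional to $\epsilon$.*

*Proof.* On $Z$, the functions $aq(y)$ and $q(y)$ are bounded and uniformly continuous (respectively, Lipschitz), and $q(y)$ is bounded away from zero. □

**Proposition 2.** *Let $q$ be any generator.*

1. *If $K$ has an interior point, then $\Gamma_K>0$.*
2. *If $K=\{(-y,y):y\in I\}$ for an interval $I$, then $\Gamma_K=0$ if and only if $h_p(y)=(y-p)q(y)$ is convex on $I$ for all $p\in I$.*
3. *The condition in part 2 fails for some interval $I$ with rational endpoints.*

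*Proof.* For part 1, split an interior point $z$ equally between $z\pm(\eta,\eta)$. The point that is better for the leader has the larger weight $q$, so the value rises.

For part 2, suppose that all $h_p$ are convex. Let $\mu\preceq\nu$ and $p=-U(\mu)\in I$. Jensen's inequality gives $\mathbb E_\nu h_p\ge\mathbb E_\mu h_p=0$, so $U(\nu)\le U(\mu)$.

Conversely, suppose that $h_p(\frac{y_1+y_2}2)>\frac12(h_p(y_1)+h_p(y_2))$ for some $p,y_1,y_2\in I$. By continuity, we may take $p$ in the interior of $I$. Then $h_p$ has opposite signs at the endpoints of $I$. We can therefore mix a positive mass at $\frac{y_1+y_2}2$ with mass at an endpoint to obtain $\mu$ with $\mathbb E_\mu h_p=0$. Splitting the first mass between $y_1$ and $y_2$ gives a spread $\nu$ with $\mathbb E_\nu h_p<0$. Hence $U(\nu)>-p=U(\mu)$.

If part 3 were false, every $h_p$ would be convex on $\mathbb R$. Dividing by $|p|$ and letting $p\to\pm\infty$ shows that $q$ would be affine. No affine function is both positive and strictly increasing on $\mathbb R$. □

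The condition in part 2 also appears as a necessary condition for the convexity of weighted means [Páles and Pasteczka, 2023]. For general-sum logit games, Example 1 is the worst case.

**Proposition 3.** *If $K=[0,1]^2$ and $q(y)=e^{\lambda y}$ with $\lambda>0$, then $\Gamma_K=\tanh(\lambda/4)$.*

*Proof.* Put $T=\tanh(\lambda/4)$ and $\kappa=e^\lambda$. Example 1 gives $\Gamma_K\ge T$. Now let $\mu\preceq\nu$ and $s=U(\mu)$. Since $U(\nu)\le1$, we may assume that $s\le1-T$. By (3), it suffices to prove $U(\nu)\le P_\lambda(s)$.

The function $a-P_\lambda(s)$ is a positive multiple of $(1-s)a/\kappa-s(1-a)$. We show that every random point $(A,Y)\in K$ with mean $(a,y)$ satisfies
$$e^{\lambda s}\,\mathbb E\Big[\Big(\tfrac{1-s}{\kappa}A-s(1-A)\Big)e^{\lambda Y}\Big]\le(a-s)e^{\lambda y}.\tag{4}$$
The right side has mean zero under $\mu$. Applying (4) to each $\nu_z$ and using (2) therefore completes the proof.

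Choose $y_0,y_1\in[0,1]$ with $ay_1=\mathbb E[AY]$ and $(1-a)y_0=\mathbb E[(1-A)Y]$. Then $y=ay_1+(1-a)y_0$. In the positive term of (4) we bound the exponential by its chord, and in the negative term we use Jensen's inequality. The left side is at most
$$e^{\lambda s}\Big[\tfrac{1-s}{\kappa}\,a\big(1+(\kappa-1)y_1\big)-s(1-a)e^{\lambda y_0}\Big].\tag{5}$$
Raising $y_1$ and lowering $y_0$ with $y$ fixed cannot decrease (5), so two cases remain.

*Case $y_1=1$.* Here $y=a+(1-a)y_0$, and (5) equals $e^{\lambda s}[(1-s)a-s(1-a)e^{\lambda y_0}]$. If $a\ge s$, this is at most $(a-s)e^{\lambda s}$, and $s\le y$. If $a<s$, it is at most $(a-s)e^{\lambda(s+y_0)}$, and $s+y_0\ge y$. Either way, (4) follows.

*Case $y_0=0$.* Here $ay_1=y$. For fixed $y$, both (5) and the right side of (4) are affine in $a\in[y,1]$. The endpoint $a=y$ belongs to the first case. At $a=1$, it suffices that $\ln(1+(\kappa-1)y)-\lambda y\le\lambda(1-s)$. By (3),
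$$\ln(1+(\kappa-1)y)-\lambda y=\int_0^\lambda\big(P_t(y)-y\big)\,dt\le\lambda T\le\lambda(1-s).\qquad\square$$

## 4 Relaxed Dinkelbach Formulation of QSE

Fix $\epsilon>0$, and let $\eta$ be given by Observation 1 for $K$ and $\epsilon/4$. Triangulate $K$ into pieces of diameter at most $\eta$, with a set $N$ of rational vertices $x=(a_x,y_x)$. Replace the numbers $q(y_x)$ by positive rationals $\tilde q_x$. We choose them so accurately that the resulting value $\tilde U$ of every profile on $N$ is within $\epsilon/4$ of $U$.

The relaxed subproblem is the linear program
$$\begin{aligned}\max_{\delta\in\Delta_l,\ \gamma\ge0}\ &\sum_{\pi}\sum_{x\in N}\gamma_{\pi x}(a_x-p)\tilde q_x\\ \text{s.t. }\ &\sum_{x}\gamma_{\pi x}=1,\qquad\sum_x\gamma_{\pi x}\,x=z_\pi(\delta)\qquad\forall\pi\in\Pi_f.\end{aligned}\tag{6}$$
A piecewise-linear MILP would add binary variables that confine each $\gamma_\pi$ to one piece. We omit them.

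**Algorithm 1** Relaxed Dinkelbach Algorithm

1. $LB\leftarrow\min_K a$, $\;UB\leftarrow\max_K a$; store any feasible solution of (6)
2. **while** $UB-LB>\epsilon/4$ **do**
3. &emsp;$p\leftarrow(LB+UB)/2$; solve (6)
4. &emsp;**if** the optimum is nonnegative **then** store the solution and set $LB\leftarrow p$ **else** set $UB\leftarrow p$
5. **return** the stored $\delta$

**Theorem 4.** *Fix $q$, $K$ and $\epsilon>0$. On polyhedral games with an admissible strategy, Algorithm 1 runs in polynomial time and returns $\delta$ with*
$$U(\delta)\ge\varphi_K(\mathrm{OPT}_K-\epsilon)\ge \mathrm{OPT}_K-\Gamma_K-\epsilon .$$
*If $q$ is locally Lipschitz and can be evaluated in polynomial time, the running time is also polynomial in $1/\epsilon$.*

*Proof.* Every feasible $(\delta,\gamma)$ defines a profile $\nu_\gamma(x)=\frac1m\sum_\pi\gamma_{\pi x}$. The constraints imply $\mu_\delta\preceq\nu_\gamma$. By (2), the stored solution always has $\tilde U(\nu_\gamma)\ge LB$, while every feasible solution has $\tilde U(\nu_\gamma)\le UB$.

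Let $\delta^*$ attain $\mathrm{OPT}_K$, and let $\gamma^*_\pi$ be the barycentric coordinates of $z_\pi(\delta^*)$ in a piece containing it. Then $\nu_{\gamma^*}$ is $\eta$-close to $\mu_{\delta^*}$. The final solution hence satisfies
$$U(\nu_\gamma)\ge\tilde U(\nu_\gamma)-\tfrac\epsilon4\ge\tilde U(\nu_{\gamma^*})-\tfrac\epsilon2\ge \mathrm{OPT}_K-\epsilon,$$
and the bound follows from Definition 3.

For fixed $\epsilon$, the set $N$ and the numbers $\tilde q_x$ are constants. In the Lipschitz case, we can take $|N|=O(\epsilon^{-2})$. □

## 5 Optimality of the Relaxation

The relaxation errs because it credits a strategy with a spread of its true profile. We now show that every such error can be forced on every efficient algorithm.

**Theorem 5.** *Fix a generator $q$, a polygon $K$, profiles $\mu\preceq\nu$ on $K$, and $\epsilon>0$. Unless P = NP, no polynomial algorithm finds a strategy with $U(\delta)>U(\mu)+\epsilon$ in every game with $\mathrm{OPT}_K\ge U(\nu)-\epsilon$. This holds for each of the following classes:*

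- *(a) $K$-bounded polyhedral games;*
- *(b) explicit NFGs with entries of polynomial magnitude, even if the output may be inadmissible.*

*If $K$ lies on the line $a=-y$, the games can be taken zero-sum.*

We reduce from Label Cover. An instance consists of a bipartite graph $(V,W,E)$ in which all vertices of $V$ have equal degree, together with maps $\sigma_e:[R]\to[R]$. A labeling satisfies an edge $e=(v,w)$ if $\sigma_e$ sends the label of $v$ to the label of $w$. For every $\tau>0$ there is a constant $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\tau$ of the edges can be satisfied [Arora *et al.*, 1998; Raz, 1998].

*Proof.* **Constants.** Round the probabilities and the atoms in the decomposition $\nu=\sum_z\mu(z)\nu_z$ to rationals, and repeat atoms as needed. This gives rational points $x_{b,t}\in K$, for $b\in[B]$ and $t\in[T]$, with averages $\bar x_b=\frac1T\sum_t x_{b,t}$. Let $\nu'$ be uniform on the points $x_{b,t}$, and let $\mu'$ be uniform on the points $\bar x_b$. By Observation 1, fine enough rounding ensures
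$$U(\nu')\ge U(\nu)-\epsilon/2,\qquad U(\mu')\le U(\mu)+\epsilon/2.$$

Put $s=U(\mu)+\epsilon$, and choose $H\ge1$ with $K\subseteq[-H,H]^2$. Choose a rational $\tau\in(0,\frac12)$ such that $4H\sqrt\tau$-close profiles on $[-2H,2H]^2$ differ in value by at most $\epsilon/2$. Take a Label Cover instance for this $\tau$.

**Main actions.** We use variables $\xi_v(i)\ge0$ for $v\in V\cup W$ and $i\in[R]$. Consider the affine functions
$$\sum_i\xi_v(i)-1\quad(v\in V\cup W),\qquad \xi_w(j)-\sum_{i:\sigma_e(i)=j}\xi_v(i)\quad(e=(v,w)\in E,\ j\in[R]).\tag{7}$$
Let $G(\xi)$ be the largest of their absolute values.

The follower has a *main action* for each $v\in V$, $b\in[B]$ and map $f:[R]\to[T]$. Its payoffs are
$$z_{v,b,f}(\xi)=\sum_i\xi_v(i)\,x_{b,f(i)}.\tag{8}$$
There are $|V|BT^R=O(|V|)$ such actions. If $\xi$ is the indicator of a labeling that satisfies all edges, then $G(\xi)=0$ and the main actions have profile exactly $\nu'$.

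**Decoding.** Suppose that $G(\xi)\le\tau$. Normalize each $\xi_v$ to a probability vector $\xi'_v$, so that $\|\xi_v'-\xi_v\|_1\le\tau$. Define
$$C(\xi)=\frac1{|V|}\sum_{v\in V}\sum_i\xi'_v(i)^2.$$

For each edge $e=(v,w)$ we have
$$\xi'_w(\sigma_e(i))\ge\xi_w(\sigma_e(i))-\tau\ge\xi_v(i)-2\tau\ge\xi'_v(i)-3\tau.$$
Drawing labels independently from $\xi'$ thus satisfies an expected fraction at least $C(\xi)-3\tau$ of the edges. Call $\xi$ a *certificate* if $G(\xi)\le\tau$ and $C(\xi)>4\tau$. A certificate can be checked in polynomial time, and it proves that more than a fraction $\tau$ of the edges can be satisfied.

Suppose instead that $G(\xi)\le\tau$ and $C(\xi)\le4\tau$. For uniformly random $f$, the points $x_{b,f(i)}$ are independent with mean $\bar x_b$. Each coordinate of $z_{v,b,f}(\xi')-\bar x_b$ therefore has mean zero and variance at most $H^2\sum_i\xi'_v(i)^2$. Averaging over $v,b,f$ gives
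$$\mathbb E\,\|z_{v,b,f}(\xi)-\bar x_b\|\le H\tau+H\sqrt{2C(\xi)}\le4H\sqrt\tau .$$
All these payoffs lie in $[-2H,2H]^2$, so the main actions have value at most $U(\mu')+\epsilon/2\le s$. We have shown:

($*$) If $G(\xi)\le\tau$ and the profile of the main actions has value above $s$, then $\xi$ is a certificate.

**Part (a).** Let $\Delta_l=\{\xi\ge0:G(\xi)=0\}$, and give the follower only the main actions. If $\Delta_l$ is empty, which linear programming detects, the instance is not fully satisfiable. Otherwise (8) defines a $K$-bounded game.

On a fully satisfiable instance, $\mathrm{OPT}_K\ge U(\nu')$, so by ($*$) the assumed algorithm returns a certificate. On instances of the other kind, no certificate exists. Running the algorithm for its polynomial time bound and checking the output therefore decides Label Cover.

**Part (b).** The leader's actions are the pairs $(v,i)$, and a mixed strategy $\delta$ defines $\xi_v(i)=|V\cup W|\,\delta(v,i)$. Every affine function of $\delta$ can be realized by a column of a payoff matrix.

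Let $(a^\circ,y^\circ)$ be a vertex of $K$ with the least first coordinate, so $a^\circ\le s$. For every function $g$ in (7), add two *penalty actions* with payoffs
$$(a^\circ,y^\circ)\pm L\,g(\xi)\,(-1,1),$$
where $L$ is chosen below.

At a labeling that satisfies all edges, every penalty action has payoffs $(a^\circ,y^\circ)\in K$, so this strategy is admissible. Duplicate all main actions equally, until penalty actions form a small enough constant fraction of all actions. By Observation 1, fully satisfiable instances then have $\mathrm{OPT}_K\ge U(\nu)-\epsilon$. The number $m_0$ of main actions remains polynomial.

It remains to show that $U(\delta)>s$ forces $\xi$ to be a certificate. By (2), such a $\delta$ satisfies
$$\sum_\pi\big(u_l(\delta,\pi)-s\big)\,q(u_f(\delta,\pi))>0.\tag{9}$$
Since $a^\circ\le s$, a penalty pair with $t=L|g(\xi)|$ contributes at most
$$-t\,\big(q(y^\circ+t)-q(y^\circ-t)\big)\le0 .\tag{10}$$
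The main actions alone hence have value above $s$. By ($*$), we only need to exclude $G=G(\xi)>\tau$.

Let $\beta=q(y^\circ)/q(y^\circ+1)<1$, and choose an integer $L=O(m_0)$ with
$$L\ge\frac{4H}\tau,\qquad L\ge\frac{m_0(2H+|s|)}{\tau(1-\beta)}.$$
Suppose that $G>\tau$, and put $t=LG\ge1$. All main payoffs have magnitude at most $H(1+G)\le2HG/\tau\le y^\circ+t$. The main actions thus contribute to (9) at most
$$m_0(2H+|s|)\,\frac G\tau\;q(y^\circ+t).$$
By (10), the pair belonging to the most violated constraint contributes at most $-LG(1-\beta)\,q(y^\circ+t)$. The total is nonpositive, contradicting (9).

Finally, if $K$ lies on the line $a=-y$, so do all payoffs constructed above. □

**Corollary 6.** *Assume P ≠ NP, and fix a generator $q$ and a polygon $K$.*

1. *In $K$-bounded polyhedral games, the infimum of the additive errors with which QSE can be approximated in polynomial time is $\Gamma_K$. For logit and $K=[0,1]^2$, it is $\tanh(\lambda/4)$.*
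2. *The same threshold holds in explicit NFGs with an admissible strategy, when the error is measured against $\mathrm{OPT}_K$.*
3. *In both classes, for all $c\le\max_K a$ and $\epsilon>0$, no polynomial algorithm always obtains more than $\varphi_K(c)+\epsilon$ when $\mathrm{OPT}_K\ge c-\epsilon$.*
4. *There is $\epsilon_q>0$ such that no polynomial algorithm approximates QSE within $\epsilon_q$ in all explicit zero-sum NFGs with unnormalized entries.*

*Proof.* Theorem 4 gives the upper bounds. For the lower bounds in parts 1–3, apply Theorem 5 to pairs $\mu\preceq\nu$ that nearly attain $\Gamma_K$ or $\varphi_K(c)$. For part 4, Proposition 2 provides a zero-sum segment with positive spread gap. Part 2 then applies, since the value of QSE is at least $\mathrm{OPT}_K$. □

### Scope of the Threshold

The large entries in Theorem 5(b) are necessary. Suppose that $q$ is fixed and all entries of an explicit NFG lie in $K$. Sampling $O(\eta^{-2})$ actions from an optimal strategy, as in [Althöfer, 1994], moves its profile by at most $\eta$ in expectation. Exhaustive search over such samples reaches any fixed error in polynomial time, with an exponent that grows as the error shrinks.

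The form (1), on the other hand, is not essential.

**Proposition 7.** *Let the leader's utility be any fixed function $U(\mu_\delta)$ that has the continuity property of Observation 1 on $K$, such as a finite mixture of criteria with different generators. Define $\Gamma_K$ and $\varphi_K$ from this $U$. Then Theorem 5(a) holds, and for each fixed $\epsilon$ the guarantee of Theorem 4 is attainable in polynomial time.*

*Proof.* The proof of Theorem 5(a) used only continuity on $K$. For the algorithm, cover the simplex of profiles on $N$ by constantly many rational polytopes, on each of which $U$ varies by at most $\epsilon/2$. Order them by decreasing maximum of $U$. Using linear programming, find the first one that contains $\nu_\gamma$ for a feasible solution of (6). This solution has $U(\nu_\gamma)\ge U(\nu_{\gamma^*})-\epsilon/2\ge\mathrm{OPT}_K-\epsilon$. □

## 6 Followers of Uncertain Rationality

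We now consider zero-sum games with no restriction on payoffs. The follower is logit, and its rationality $\lambda\ge0$ is drawn from a distribution $\rho$ with distribution function $F$. For a vector $y\in\mathbb R^m$ of follower payoffs, define
$$\psi_y(\lambda)=\ln\Big(\frac1m\sum_\pi e^{\lambda y_\pi}\Big),\qquad V_\lambda(y)=\psi_y'(\lambda)=\frac{\sum_\pi y_\pi e^{\lambda y_\pi}}{\sum_\pi e^{\lambda y_\pi}}.$$
The leader maximizes
$$U_\rho(\delta)=-\int V_\lambda(y)\,d\rho(\lambda),\qquad y_\pi=u_f(\delta,\pi).$$

**Definition 4.** *Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$. The* ironed distribution *$\hat\rho$ has distribution function $\hat F$. The* defect *of $\rho$ is*
$$D(\rho)=\sup_{\lambda>0}\frac{\hat F(\lambda)-F(\lambda)}\lambda .$$

The function $\hat F$ is indeed a distribution function. It is concave and lies between $F$ and $1$, and right-continuity of $F$ gives $\hat F(0+)=F(0)$. The defect is zero exactly when $\rho$ has a non-increasing density, apart from a possible atom at zero. We call $\rho$ *simple* if it is a finite mixture of point masses and uniform distributions on intervals, with rational data.

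### Approximation via Ironing

**Theorem 8.** *For every $\rho$ and every zero-sum polyhedral game, $U_{\hat\rho}$ is concave and*
$$0\le U_{\hat\rho}(\delta)-U_\rho(\delta)\le D(\rho)\ln m\qquad\forall\delta\in\Delta_l .$$
*If $\rho$ is simple, a strategy within $D(\rho)\ln m+\epsilon$ of the maximum of $U_\rho$ can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* The derivative $\psi_y''$ is a variance, so $V_\lambda(y)$ is non-decreasing in $\lambda$. It starts at the mean of $y$ and tends to $\max_\pi y_\pi$. The function $\lambda\psi_y'-\psi_y$ equals $\ln m$ minus the entropy of the logit response. It vanishes at zero and has derivative $\lambda\psi_y''$. Therefore
$$\int_0^\infty\lambda\,\psi_y''(\lambda)\,d\lambda\le\ln m,\qquad \max_\pi y_\pi-V_\lambda(y)=\int_\lambda^\infty\psi_y''(t)\,dt\le\frac{\ln m}\lambda.\tag{11}$$
Fubini's theorem gives
$$U_\rho(\delta)=-\max_\pi y_\pi+\int_0^\infty F(\lambda)\,\psi_y''(\lambda)\,d\lambda,$$
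and likewise for $\hat\rho$. Since $0\le\hat F(\lambda)-F(\lambda)\le D(\rho)\lambda$, the claimed bounds follow from (11).

For concavity, we use Khinchine's representation of a concave distribution function as a mixture of uniform ones:
$$\hat F(\lambda)=F(0)+\int_{(0,\infty)}\min(\lambda/\Lambda,1)\,d\omega(\Lambda),\qquad d\omega=-\Lambda\,d\hat F'(\Lambda)\ge0 .$$
The average of $V_\lambda(y)$ over $[0,\Lambda]$ is $\psi_y(\Lambda)/\Lambda$. Hence
$$-U_{\hat\rho}(\delta)=\frac{F(0)}m\sum_\pi y_\pi+\int\frac{\psi_y(\Lambda)}\Lambda\,d\omega(\Lambda).\tag{12}$$
This is convex in $\delta$, because log-sum-exp is convex.

If $\rho$ is simple, then $\hat F$ is piecewise linear, and (12) is a finite sum of explicit Lipschitz convex functions. The ellipsoid method minimizes it within $\epsilon$ in the stated time [Grötschel *et al.*, 1988]. □

**Example 2.** *If $\lambda>0$ is known, then $\hat F(t)=\min(t/\lambda,1)$ and $D=1/\lambda$. By (11), a Nash strategy already has error at most $(\ln m)/\lambda$.*

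*If $\lambda$ is uniform on $[0,\Lambda]$, then $D=0$. The first-order conditions of (12) say that the optimal commitments are the strategies that best respond to their own logit response at $\Lambda$. These are the Quantal Nash Equilibria of Milec et al. [2021].*

*An equal mixture of the point mass at $1$ and the uniform distribution on $[0,1]$ has $D=1/2$.*

### Optimality of Ironing

**Theorem 9.** *Fix any distribution $\rho$ on $[0,\infty)$ and any $0<D'<D(\rho)$. Unless P = NP, no polynomial algorithm finds a strategy within $D'\ln m$ of the maximum of $U_\rho$ in every explicit zero-sum NFG with entries of polynomial magnitude.*

We use the following theorem of Zuckerman [2007]: for every fixed $\gamma>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\gamma}$.

In our game the follower has one good action and many bad ones. A large independent set lets the leader create many actions of middle quality. These attract the more rational followers away from the good action, but are too few to attract the less rational followers away from the bad ones.

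*Proof.* **Constants.** The majorant $\hat F$ is the supremum of the chords of $F$. Hence there are $0\le\lambda_1<\lambda_2$ and $\alpha\in(0,1)$ such that $\bar\lambda=\alpha\lambda_1+(1-\alpha)\lambda_2$ satisfies
$$\alpha F(\lambda_1)+(1-\alpha)F(\lambda_2)-F(\bar\lambda)>D'\bar\lambda.$$
Start with $d_1=\alpha/\bar\lambda$ and $d_2=(1-\alpha)/\bar\lambda$. Using right-continuity of $F$, take $\lambda_0$ slightly above $\bar\lambda$. Then decrease $d_1$ and $d_2$ slightly to positive rationals. With $d=d_1+d_2$, we obtain
$$\lambda_1d_1+\lambda_2d_2<1<\lambda_0d,\qquad D'':=d_1F(\lambda_1)+d_2F(\lambda_2)-dF(\lambda_0)>D'.$$
Choose $h$ with $\lambda_2d_2<h<1-\lambda_1d_1$. Then choose an integer $r\ge2$ with
$$h(1-1/r)>\lambda_2d_2,\qquad \frac2{r\lambda_0}<D''-D'.$$

**The game.** Take a graph on $n$ vertices. All asymptotics below refer to $n\to\infty$. Let $k=\lceil n^{1-1/r}\rceil$, and take integers $\ell=(r/h)\ln n+O(1)$ and $M=\Theta(e^\ell)$. The leader's actions are the vertices, and we put $\xi_v=k\,\delta(v)$. The follower's actions are as follows.

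| Action | Follower's payoff divided by $\ell$ |
|---|---|
| one top action | $0$ |
| $M$ bottom actions | $-d$ |
| each vertex $v$ | $d\,(12r(\xi_v-1)-1)$ |
| each edge $uv$ | $d\,(6\xi_u+6\xi_v-7)$ |
| each tuple of vertices $(v_1,\dots,v_r)$ | $-d_2+6d\,(\xi_{v_1}+\dots+\xi_{v_r}-r)$ |

The game has polynomial size and entries, and every payoff is at least $-13rd\ell$. There are $\Theta(n^r)=\Theta(e^{h\ell})=o(M)$ actions other than the bottom ones. In particular, $\ln m=\ell+O(1)$.

**A large independent set gives a good strategy.** Let $\delta$ be uniform on an independent set of size $k$, so that $\xi$ is its indicator. The $k^r$ tuples inside the set pay $-d_2\ell$, and we call them *middle* actions. All actions other than the top and middle ones pay at most $-d\ell$.

At rationality $\lambda_2$, comparison with the middle actions shows that the top action has probability at most
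$$k^{-r}e^{\lambda_2d_2\ell}=O\big(e^{(\lambda_2d_2-h(1-1/r))\ell}\big)=o(1).$$
At rationality $\lambda_1$, comparison with the bottom actions shows that the top and middle actions have total probability
$$O\big(e^{(\lambda_1d-1)\ell}+e^{(h+\lambda_1d_1-1)\ell}\big)=o(1).$$
Here we used $\lambda_1d\le\lambda_1d_1+\lambda_2d_2<1$.

Thus $V_{\lambda_2}\le-(d_2-o(1))\ell$ and $V_{\lambda_1}\le-(d-o(1))\ell$. Since $V_\lambda$ is non-decreasing and nonpositive,
$$U_\rho(\delta)\ge\big(d_1F(\lambda_1)+d_2F(\lambda_2)-o(1)\big)\ell.\tag{13}$$

**A good strategy reveals a large independent set.** For an arbitrary $\delta$, let $S=\{v:\xi_v>2/3\}$. Suppose that $S$ is not an independent set of size greater than $n^{1/r}$.

Bottom actions form a fraction $1-o(1)$ of all actions, and all payoffs are at least $-13rd\ell$. Hence
$$V_\lambda\ge V_0\ge-(d+o(1))\ell\qquad\forall\lambda\ge0.$$
We claim that also
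$$V_{\lambda_0}\ge-\Big(\frac2{r\lambda_0}+o(1)\Big)\ell.\tag{14}$$

If $S$ contains an edge, or if some $\xi_v$ exceeds $1+1/(6r)$, then an edge action or a vertex action pays at least $d\ell$. By (11), $V_{\lambda_0}\ge d\ell-(\ln m)/\lambda_0$. This is positive for large $n$, because $\lambda_0d>1$.

Otherwise $|S|\le n^{1/r}$. Every tuple outside $S^r$ has $\sum_i\xi_{v_i}-r\le-\frac13+\frac16$, and so pays at most $-d\ell$. Let $J$ be the set of actions paying more than $-d\ell$. It contains the top action, and
$$|J|\le1+n+\tbinom n2+n\le n^2\qquad(n\ge4).$$
At rationality $\lambda_0$, the actions outside $J$ have total probability at most $me^{-\lambda_0d\ell}=o(1)$. They therefore contribute $-o(\ell)$ to $V_{\lambda_0}$. Conditioned on $J$, the response is the logit response on $J$. By (11), its expected payoff is at least $-(2\ln n)/\lambda_0$. Since $\ln n=h\ell/r+O(1)$ and $h<1$, this proves (14).

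Using (14) for all $\lambda>\lambda_0$, and the bound on $V_0$ for the rest, we get
$$U_\rho(\delta)\le\Big(dF(\lambda_0)+\frac2{r\lambda_0}+o(1)\Big)\ell.\tag{15}$$
All error terms are uniform in $\delta$ and in the graph.

**Conclusion.** For large $n$, the bound (13) exceeds (15) by more than $D'\ln m$. Suppose that the graph has an independent set of size at least $n^{1-1/r}$. Then the output of the assumed algorithm violates (15), so its set $S$ is independent and larger than $n^{1/r}$.

Return $S$ if it is independent and nonempty, and a single vertex otherwise. This approximates the maximum independent set within $n^{1-1/r}$ on all large graphs, which implies P = NP. □

**Corollary 10.** *Assume P ≠ NP, and fix a simple distribution $\rho$. In explicit zero-sum NFGs with unnormalized entries, an $\epsilon$-optimal commitment can be computed in polynomial time for every $\epsilon>0$ if and only if $F$ is concave. For a known rationality $\lambda>0$, no polynomial algorithm improves the error bound $(\ln m)/\lambda$ of the Nash strategy by a constant factor.*

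*Proof.* Combine Theorems 8 and 9 with Example 2. If $D(\rho)>0$, then any fixed $\epsilon$ is below $D'\ln m$ on all large games of the reduction. □

## 7 Conclusion

Assuming P ≠ NP, we determined the error that polynomial time imposes on QSE in two settings. In polyhedral games with bounded payoffs it is the spread gap, for every fixed generator, and a linear relaxation attains it up to an arbitrarily small constant. A method with a better worst-case guarantee, including any MILP, must take superpolynomial time.

In zero-sum logit games with unnormalized payoffs and a simple distribution of rationality, the error is $D(\rho)\ln m$. A follower of known rationality is hard to exploit, whereas a population in which higher rationality is never more common can be exploited optimally by convex programming.

Our hard instances use general linear constraints or large penalties. The thresholds for more structured strategy spaces with normalized payoffs, such as the sequence form of extensive-form games, remain open.
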